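\documentclass[9pt,technote]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Large-Signal Poles and Global Stabilization of Nonlinear Systems with Distributed Input Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The spectral test for stabilizability of linear systems with distributed input delay is extended to global stabilization of nonlinear systems. The delay-free plant has order $n$ and is assumed forward complete and null controllable, with controllable linearization. Such a plant is shown to have at most $n$ \emph{large-signal poles}, which do not depend on the delay. Let the transfer matrix of the delay have full row rank on the positive real axis, as it does for every probability distribution of delays. Suppose further that either this matrix has finitely many zeros in the open right half-plane, or the plant is globally Lipschitz and admits a globally Lipschitz, globally exponential stabilizer. Then the delayed system is globally stabilizable with exponential decay if and only if the delay cancels neither a pole of the linearization in the closed right half-plane nor a large-signal pole. The controller is a switching one. Counterexamples show that neither the rank condition nor the further hypothesis can be dropped.
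\end{abstract}

\section{Notation}

The Euclidean norm is $\Vert\cdot\Vert$, the supremum norm is $\Vert\cdot\Vert_\infty$, and the norm of $L^2(0,T)$ is $\Vert\cdot\Vert_{2,T}$. Transposition $c^\top$ involves no conjugation. The closure of a set $S$ is $\overline S$. The letter $C$ denotes constants that may change from line to line.

Signals are real Borel functions on $[0,\infty)$, of a dimension that is clear from the context. They vanish at negative times unless an initial history is specified. Square integrable signals form the space $L^2$, and bounded signals with bounded support form the space $\mathcal U$. The Laplace transform of $v$ is $\hat v$. If a transfer function $G$ is bounded and analytic in $\re s>0$, then $Gv$ is the signal with transform $G\hat v$. This operator is causal, and its $L^2$ gain is $\sup_\omega\Vert G(i\omega)\Vert$. The input history is $u_t(\theta)=u(t+\theta)$, $\theta\in[-h,0)$.

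\section{Introduction}

\subsection{The problem}

Let the plant
\begin{equation}\label{plant}
\dot x(t)=f\big(x(t),v(t)\big)
\end{equation}
receive its input through the distributed delay
\begin{equation}\label{delay}
v(t)=\int_{-h}^0 d\beta(\theta)\,u(t+\theta).
\end{equation}
Here $x\in R^n$, $v\in R^m$, $u\in R^r$, $h>0$, and $d\beta$ is a finite real matrix measure on $[-h,0]$, so discrete delays are included. The transfer matrix of the delay is
\begin{equation}
K(s)=\int_{-h}^0 e^{s\theta}\,d\beta(\theta).
\end{equation}
Its \emph{zeros} are the points where its rank is less than $m$. A zero $z$ is called \emph{unstable} if $\re z>0$.

We say that $v\in\mathcal U$ \emph{steers $x_0$ to zero} if the solution of (\ref{plant}) with $x(0)=x_0$ vanishes for all large $t$. The following assumptions stand throughout, unless stated otherwise.

\begin{assumption}\label{A_plant}
The map $f$ is $C^1$, $f(0,0)=0$, and (\ref{plant}) is forward complete for locally bounded inputs. The pair $A=f_x(0,0)$, $B=f_v(0,0)$ is controllable. Every state of (\ref{plant}) can be steered to zero.
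\end{assumption}

\begin{assumption}\label{A_delay}
$K(s)$ has rank $m$ for all real $s>0$.
\end{assumption}

Since $(A,B)$ is controllable, small states can be steered to zero by small inputs. The last part of Assumption \ref{A_plant} therefore holds whenever the delay-free plant is globally asymptotically stabilizable. Assumption \ref{A_delay} holds when $d\beta=I\,d\mu$ for a probability measure $\mu$.

Put $X(t)=(x(t),u_t)$ and $\Vert X\Vert=\Vert x\Vert+\Vert u_t\Vert_\infty$. We call (\ref{plant}), (\ref{delay}) \emph{globally stabilizable} if some causal controller with access to $X$ achieves
\begin{equation}\label{stab}
\Vert X(t)\Vert\le\gamma\big(\Vert X(0)\Vert\big)\,e^{-\sigma t}\,\Vert X(0)\Vert
\end{equation}
for all initial states, where $\sigma>0$ and $\gamma$ is nondecreasing. The question is which delays leave a given plant globally stabilizable.

\subsection{Previous results overview}

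For \emph{linear plants} the answer follows from finite spectrum assignment \cite{mani} and Artstein's reduction \cite{arts}. The delay can be compensated exactly when it cancels no pole in the closed right half-plane, so $K$ has to be checked at no more than $n$ points. A Lyapunov functional for the resulting predictor feedback is given in \cite{beki2011}. Ponomarev \cite{pono1} proved its robustness to errors in the matrices and delays and proposed extending the approach to nonlinear systems. That proposal is our starting point.

For nonlinear plants with \emph{one discrete delay}, forward completeness and delay-free stabilizability suffice \cite{krst}. Approximate predictors for globally Lipschitz plants are studied in \cite{kara}, and distinct delays in different channels in \cite{beki2015}.

For nonlinear plants with \emph{distributed delays}, the results known to us are sufficient conditions. Memoryless feedback is used in \cite{maze}. The predictor designs of Ponomarev \cite{pono2} and of Bekiaris-Liberis and Krstic \cite{beki2016} allow a more general dependence on past inputs than ours. They presuppose, however, a stabilizer for a transformed system whose dynamics in general still depend on the input history. Whether that stabilizer exists is left to be decided case by case. Here we obtain a necessary and sufficient condition of the same form as the linear one.

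Several of our tools are classical. Approximation of inputs rests on the Beurling--Lax theorem \cite{hoff}. Enlarging a semigroup by limits and passing to a tangent cone is a method of geometric control \cite{jurd}. The role of nonreal eigenvalues is familiar from controllability by positive inputs \cite{bram}. Assembling a feedback from open-loop maneuvers is in the spirit of \cite{anco}.

\subsection{Summary of the note}

Section III defines the large-signal poles of (\ref{plant}) and shows that there are at most $n$ of them (Theorem \ref{T_count}). Section IV collects the properties of the linear predictor feedback that are needed near the origin. Section V treats the unstable zeros of $K$ as moment constraints on $v$ and determines when these constraints can be met.

Section VI contains the \emph{main result}, Theorem \ref{T_main}. Besides Assumptions \ref{A_plant} and \ref{A_delay}, it requires one of two conditions:
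\begin{itemize}
\item[(F)] $K$ has finitely many unstable zeros;
\item[(L)] $f$ is globally Lipschitz, and $\dot x=f(x,\kappa(x))$ is globally exponentially stable for some globally Lipschitz $\kappa$ with $\kappa(0)=0$.
\end{itemize}
The theorem states that cancellation of a large-signal pole is then the only obstruction to global stabilization beyond the linear one.

Condition (F) puts no further restriction on the plant. It holds for the uniform distribution of delays, whose zeros lie on the imaginary axis. By the Riemann--Lebesgue lemma, it also holds when (\ref{delay}) consists of an undelayed term of rank $m$ and an arbitrary integrable kernel. Condition (L) puts no further restriction on the delay. Under (L), Corollary \ref{corol} describes all delay distributions that can be compensated.

\section{Large-signal poles}

An \emph{excursion} is an input $v\in\mathcal U$ that steers $x_0=0$ to zero. Let $\mathcal E$ be the set of all excursions. Define the complex subspaces
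\begin{align}
P_0(z)&=\{B^\top p:\ A^\top p=zp\},\\
P_\infty(z)&=\Big\{c\in\mathbb C^m:\ \sup_{v\in\mathcal E}|c^\top\hat v(z)|<\infty\Big\},\quad \re z>0.
\end{align}
We call $z$ a \emph{large-signal pole} if $P_\infty(z)\neq\{0\}$. This notion does not involve the delay. Since inputs are real, $P_\infty(\bar z)$ is the conjugate of $P_\infty(z)$.

\begin{theorem}\label{T_count}
Under Assumption \ref{A_plant},
\begin{equation}
\sum_{\re z>0}\dim P_\infty(z)\le n.
\end{equation}
\end{theorem}

\begin{IEEEproof}
Suppose not. Then the real and imaginary parts of the functions $e^{-zt}c$, $c\in P_\infty(z)$, span a real space of dimension greater than $n$. Let $\Psi$ be a subspace of dimension $n+1$. Its elements are analytic, so $\Vert\cdot\Vert_{2,1}$ is a norm on it. By the definition of $P_\infty$, there is $b$ such that
\begin{equation}\label{bound}
\Big|\int_0^\infty\psi^\top v\,dt\Big|\le b\Vert\psi\Vert_{2,1},\qquad\psi\in\Psi,\ v\in\mathcal E.
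\end{equation}

Apply $\psi$ itself as the input on $[0,1]$, starting from $x(0)=0$. The endpoint $x(1)\in R^n$ depends continuously on $\psi$. By the Borsuk--Ulam theorem, the $n$-sphere $\Vert\psi\Vert_{2,1}=b+1$ contains a pair $\pm\psi$ with the same endpoint. Continue both inputs by the same input steering this endpoint to zero. The resulting excursions $v_\pm$ satisfy
\[
\int_0^\infty\psi^\top(v_+-v_-)\,dt=2(b+1)^2,
\]
whereas (\ref{bound}) gives at most $2b(b+1)$.
\end{IEEEproof}

The next statement explains the name and shows that the bound is attained. It concerns bounded perturbations of linear systems, whose controllability is a classical subject \cite{luke}.

\begin{proposition}\label{P_lin}
Under Assumption \ref{A_plant}, let $f(x,v)-A_\infty x-B_\infty v$ be bounded and $(A_\infty,B_\infty)$ controllable. Then, for $\re z>0$,
\[
P_\infty(z)=\{B_\infty^\top p:\ A_\infty^\top p=zp\}.
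\]
\end{proposition}

\begin{IEEEproof}
If $A_\infty^\top p=zp$, integrating the derivative of $e^{-zt}p^\top x$ along an excursion shows that $p^\top B_\infty\hat v(z)$ is bounded on $\mathcal E$.

Let $c$ not have the stated form. By controllability, $e^{-zt}c$ is not of the form $B_\infty^\top e^{-A_\infty^\top t}p$. Hence some $v\in\mathcal U$ supported in $[0,1]$ has $\int e^{-A_\infty t}B_\infty v\,dt=0$ and $c^\top\hat v(z)\neq0$. The inputs $\lambda v$, $\lambda\in R$, lead from the origin to a bounded set of states $x(1)$. By continuous dependence, local controllability, and compactness, these states can be steered to zero by uniformly bounded inputs. On the excursions so obtained, the functional equals $\lambda c^\top\hat v(z)+O(1)$. Thus $c\notin P_\infty(z)$.
\end{IEEEproof}

\section{Local predictor feedback}

Assumption \ref{A_delay} is not used in this section. Apply the transformation of \cite{arts} to the linearization, in the notation of \cite{pono1}:
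\begin{gather}
y(t)=x(t)+\int_{-h}^0Q(\theta)u(t+\theta)\,d\theta,\label{y}\\
Q(\theta)=\int_{[-h,\theta]}e^{A(\tau-\theta)}B\,d\beta(\tau).
\end{gather}
Along the solutions of (\ref{plant}), (\ref{delay}),
\begin{equation}\label{ydot}
\dot y=Ay+Q(0)u+\big(f(x,v)-Ax-Bv\big).
\end{equation}
If $A^\top p=zp$, then $p^\top Q(0)=p^\top BK(z)$. By the Hautus test, $(A,Q(0))$ is stabilizable if and only if
\begin{equation}\label{H0}
c^\top K(z)\neq0\quad\text{for }\re z\ge0,\ c\in P_0(z)\setminus\{0\}.
\end{equation}
The pair is controllable if $K$ has rank $m$ on the spectrum of $A$. In the three lemmas below we assume (\ref{H0}) and fix $F$ such that $A+Q(0)F$ is Hurwitz.

\begin{lemma}\label{L_local}
There are $\delta,\sigma>0$ and $M\ge1$ such that the system $\dot x=f(x,v+w)$ with (\ref{delay}) and $u=Fy$ satisfies
\begin{equation}\label{iss}
\Vert X(t)\Vert\le Me^{-\sigma t}\Vert X(0)\Vert+M\int_0^te^{-\sigma(t-\tau)}\Vert w(\tau)\Vert\,d\tau
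\end{equation}
whenever $\Vert X(0)\Vert\le\delta$ and $\Vert w\Vert_\infty\le\delta$.
\end{lemma}

\begin{IEEEproof}
We have $\dot y=(A+Q(0)F)y+g$, where $g=f(x,v+w)-Ax-Bv$. For some $\sigma>0$, therefore,
\[
\Vert y(t)\Vert\le Ce^{-2\sigma t}\Vert X(0)\Vert+C\int_0^te^{-2\sigma(t-\tau)}\Vert g(\tau)\Vert\,d\tau.
\]
By $u=Fy$ and (\ref{y}), the same bound with a larger $C$ holds for $\Vert X(t)\Vert$. Fix $\varepsilon\le\sigma/C$. While $X$ and $w$ are small enough, $\Vert g\Vert\le\varepsilon\Vert X\Vert+(\Vert B\Vert+1)\Vert w\Vert$, and Gronwall's inequality gives (\ref{iss}). For small $\delta$, (\ref{iss}) keeps $X$ inside the region where this argument applies.
\end{IEEEproof}

Say that a bounded signal $w$ \emph{$\delta$-steers} $x_0$ if, for some $T$, the solution of (\ref{plant}) with $v=w$ and $x(0)=x_0$ has
\[
\Vert x(T)\Vert<\delta,\qquad\sup_{t\ge T}\Vert w(t)\Vert<\delta.
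\]
This property survives uniformly small changes of $w$. Let $\varphi_\varepsilon$ equal $1/\varepsilon$ on $[0,\varepsilon]$ and zero elsewhere. If $v\in\mathcal U$ steers $x_0$ to zero, then $\varphi_\varepsilon*v$ $\delta$-steers $x_0$ for small $\varepsilon$, because these signals are uniformly bounded and tend to $v$ in $L^1$.

\begin{lemma}\label{L_finish}
There is $\delta>0$ with the following property. If $w\in\mathcal U$ $\delta$-steers $x_0$, then there is a bounded $u$ with $\Vert Ku\Vert_\infty\le1$ and $u(t)\to0$ such that the input $v=w+Ku$ gives $x(t)\to0$. If $(A,Q(0))$ is controllable, one can take $u\in\mathcal U$ such that $v$ steers $x_0$ to zero.
\end{lemma}

\begin{IEEEproof}
Put $u=0$ before the time $T$ and $u=Fy$ afterwards. The first claim follows from Lemma \ref{L_local}, with $\delta$ decreased if necessary.

For the second claim, switch $u$ off at a late time and wait for $h$. The history is then zero and $x$ is as small as desired. Restart the clock and consider controls supported in $[0,1]$. The derivative of $x(1+h)$ with respect to the control, at zero state and control, is
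\[
u\mapsto\int_0^1e^{A(1+h-t)}Q(0)u(t)\,dt.
\]
It is surjective, so the implicit function theorem provides a small control giving $x(1+h)=0$.
\end{IEEEproof}

\begin{lemma}\label{L_feedback}
Suppose that, for each $x_0$, some bounded control gives $X(t)\to0$ from $X(0)=(x_0,0)$. Then (\ref{plant}), (\ref{delay}) is globally stabilizable.
\end{lemma}

\begin{IEEEproof}
Take $\delta$ and $M$ from Lemma \ref{L_local}. By continuous dependence, there are a locally finite open cover $O_1,O_2,\dots$ of $R^n$, bounded controls $u^j$, and times $T_j$ such that $u^j$ takes every state $(x_0,0)$ with $x_0\in O_j$ to $\Vert X(T_j)\Vert<\delta$. The controller starts with step 1:
\begin{enumerate}
\item If $\Vert X\Vert>\delta$, go to step 2. Otherwise apply $u=Fy$, and go to step 2 only if $\Vert X\Vert$ exceeds $2M\delta$.
\item Apply $u=0$ for the time $h$. Take the first $j$ with $x\in O_j$, apply $u^j$ for the time $T_j$, and return to step 1.
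\end{enumerate}
Step 2 is executed at most once. For a forward complete system, the states reachable in bounded time from a bounded set by uniformly bounded inputs form a bounded set \cite[Prop.~5.1]{lin}. Hence a bounded set of initial states $X(0)$ involves only finitely many indices $j$. The duration of step 2 and the size of $X$ during it are then uniformly bounded. Together with Lemma \ref{L_local}, this gives (\ref{stab}).
\end{IEEEproof}

\section{Reduction to a moment problem}

\subsection{Signals that the delay can produce}

We use the Beurling--Lax theorem in the following form \cite{hoff}. Let $G_1,\dots,G_k$ be real entire functions, bounded in $\re s>0$ and not all zero. Then the closure of $\sum_jG_jL^2$ is $\Theta L^2$, where $\Theta$ is the greatest common divisor of their inner factors. This divisor is $e^{-ds}$, for some $d\ge0$, times the Blaschke product of their common zeros in $\re s>0$. Those zeros satisfy $\sum\re z/(1+|z|^2)<\infty$.

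Let $\Delta_1,\dots,\Delta_k$ be the $m\times m$ minors of $K$. Count each zero of $K$ with its least multiplicity among the $\Delta_j$. By Assumption \ref{A_delay}, the zeros are isolated, and the unstable ones form nonreal conjugate pairs. For $\rho\ge0$ put
\begin{equation}
\Theta_\rho(s)=\prod_{|z|>\rho,\ \im z>0}\frac{(s-z)(s-\bar z)}{(s+z)(s+\bar z)},
\end{equation}
where $z$ runs over the unstable zeros. Cramer's rule gives $\Delta_jL^2\subset KL^2$. Hence, with the number $d$ belonging to the minors,
\begin{equation}\label{range}
e^{-ds}\Theta_0L^2\subset\overline{KL^2}.
\end{equation}

Let $\pi_\rho$ be the monic polynomial whose roots are all the zeros of $K$ in $|s|\le\rho$. Define
\begin{equation}
K_\rho(s)=\frac{e^{ds}}{\pi_\rho(s)}\big(\Delta_1(s)I,\dots,\Delta_k(s)I\big).
\end{equation}
This is the transfer matrix of a finite real measure $d\beta_\rho$ on $[-mh,0]$. Indeed, each $e^{ds}\Delta_j$ is bounded in $\re s>0$ and hence causal, and division by $s-z$ at a zero $z$ does not enlarge the supporting interval. By construction and the Beurling--Lax theorem,
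\begin{equation}\label{Krho}
\operatorname{rank}K_\rho(s)=m\ \text{ for }|s|\le\rho,\qquad\overline{K_\rho L^2}=\Theta_\rho L^2.
\end{equation}

Since $\mathcal U$ is dense in $L^2$ and convolution maps $L^2\times L^2$ continuously into bounded signals, we also have the following smoothing property.
\begin{itemize}
\item[(S)] Let $G$ be $K$ or $K_\rho$. If $g\in\overline{GL^2}$ and $\varphi\in L^2$ is scalar, then $\varphi*g$ is a uniform limit of signals from $G\,\mathcal U$.
\end{itemize}

Put
\begin{equation}
\mathcal V_\rho=\mathcal U\cap\Theta_\rho L^2,\qquad\mathcal E_\rho=\mathcal E\cap\mathcal V_\rho.
\end{equation}
Thus $v\in\mathcal U$ lies in $\mathcal V_\rho$ when $\hat v$ vanishes, with multiplicity, at the unstable zeros outside $|s|\le\rho$. The linear space $\mathcal V_\rho$ is invariant under delays, increases with $\rho$, and contains $K_\rho\,\mathcal U$.

The remaining unstable zeros are those of the finite Blaschke product $\Pi_\rho=\Theta_0/\Theta_\rho$. They are accounted for by the space
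\begin{equation}
\mathcal Z_\rho=\big(KL^2+\Pi_\rho L^2\big)^\perp.
\end{equation}
It is finite-dimensional and invariant under differentiation. Its elements are exponential polynomials, that is, sums of terms $t^je^{-zt}c$, and their exponents $z$ are zeros of $\Pi_\rho$.

A \emph{mode} of a space of exponential polynomials is a pair $(z,c)$ with $c\ne0$ such that $e^{-zt}c$ lies in its complexification. We call the mode \emph{bounded} on a set of inputs if $c^\top\hat v(z)$ is bounded there. Orthogonality to $KL^2$ gives
\begin{equation}\label{modes}
c^\top K(z)=0\quad\text{for every mode $(z,c)$ of }\mathcal Z_\rho.
\end{equation}

\begin{lemma}\label{L_range}
If $v\in\mathcal V_\rho$ vanishes on $[0,d)$ and is orthogonal to $\mathcal Z_\rho$, then $v\in\overline{KL^2}$.
\end{lemma}

\begin{IEEEproof}
Put $J=e^{-ds}\Theta_\rho$, so that $v\in JL^2$. The space $KL^2+\Pi_\rho L^2$ is closed, since it contains a closed subspace of finite codimension. Hence it contains $v$. By (\ref{range}), both $Jv$ and $\Pi_\rho v$ lie in $\overline{KL^2}$.

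Choose a real, proper, stable rational function $a$ interpolating $1/J$ at the zeros of $\Pi_\rho$, with multiplicity. Then $b=(1-aJ)/\Pi_\rho$ is bounded and analytic in $\re s>0$. Such scalar multipliers preserve $\overline{KL^2}$, and $v=aJv+b\Pi_\rho v$.
\end{IEEEproof}

\subsection{Moments of excursions}

Let $\Psi$ be an $N$-dimensional space of real exponential polynomials with values in $R^m$, invariant under differentiation. Assume that its exponents $z$ are nonreal and have $\re z>0$. A basis of $\Psi$ forms the rows of a matrix $e^{-Zt}D$. The modes of $\Psi$ are the pairs $(z,D^\top p)$ with $Z^\top p=zp$, $p\ne0$. Define
\begin{equation}\label{moments}
\xi(v)=\int_0^\infty e^{-Zt}Dv(t)\,dt,\qquad S=\xi(\mathcal E_\rho)\subset R^N.
\end{equation}
An excursion may be postponed, and it may be followed by another one. Therefore $0\in S$ and
\begin{gather}
e^{-Zt}S\subset S\quad\text{for all }t\ge0,\label{S1}\\
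\forall a\in S\ \ \exists T\ge0:\quad a+e^{-ZT}S\subset S.\label{S2}
\end{gather}
The set $S$ need not be convex, and nothing is known about how $T$ depends on $a$. Nevertheless, $S$ looks like a subspace at large scale.

\begin{lemma}\label{L_struct}
There is a $Z$-invariant subspace $\mathcal M$ such that $\overline S+\mathcal M=\overline S$ and $S$ lies within a bounded distance of $\mathcal M$.
\end{lemma}

\begin{IEEEproof}
The $Z$-invariant subspaces satisfying $\overline S+\mathcal M=\overline S$ are closed under sums. Let $\mathcal M$ be the largest one. Properties (\ref{S1}) and (\ref{S2}) pass to the quotient by $\mathcal M$. We may thus assume that $\mathcal M=\{0\}$, and we must show that $S$ is bounded. Suppose it is not, and consider
\[
\Lambda=\bigcap_{t\ge0}e^{-Zt}\,\overline S.
\]
The closed sets in this intersection decrease as $t$ grows. Each of them is unbounded and, by (\ref{S1}), contains a path from any of its points to the origin. So each meets the unit sphere, and by compactness $\Lambda$ contains a unit vector $l$.

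The set $\Lambda$ is closed and invariant under $e^{Zt}$ for all real $t$. By (\ref{S2}),
\begin{equation}\label{SL}
\overline S+\Lambda\subset\overline S.
\end{equation}
In particular, $e^{Zt}(l'+l'')\in\overline S$ for all $l',l''\in\Lambda$ and all $t$. Hence $\Lambda+\Lambda\subset\Lambda$, and
\[
\Gamma=\{a:\ \lambda a\in\Lambda\text{ for all }\lambda\ge0\}
\]
is a convex cone invariant under $e^{Zt}$.

This cone is nonzero. Indeed, the vectors $l_j=e^{-Zj}l\in\Lambda$ tend to zero, and along a subsequence $l_j/\Vert l_j\Vert$ tends to a unit vector $a$. The integer multiples $\lfloor\lambda/\Vert l_j\Vert\rfloor\,l_j\in\Lambda$ then tend to $\lambda a$.

Finally, let $z_1,\dots,z_N$ be the eigenvalues of $Z$, and put $\tau_j=\pi/|\im z_j|$. The function $1+e^{\tau_j(s-\re z_j)}$ vanishes at $s=z_j$. By the Cayley--Hamilton theorem,
\[
\prod_{j=1}^N\big(I+e^{-\tau_j\re z_j}e^{Z\tau_j}\big)=0.
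\]
Expanding the product expresses $-I$ as a positive combination of matrices $e^{Zt}$. Thus $-\Gamma\subset\Gamma$, so $\Gamma$ is a nonzero invariant subspace. In view of (\ref{SL}), this contradicts the maximality of $\mathcal M$.
\end{IEEEproof}

A small error in the moments cannot be corrected by a small input after a long excursion, because the correction is weighted by $e^{-ZT}$. The next lemma places the correction before the excursion. Put $T_*=1+mh$, a number independent of $\rho$ and $\Psi$.

\begin{lemma}\label{L_exact}
Let $\rho\ge\Vert A\Vert$. Suppose that every mode $(z,c)$ of $\Psi$ has $|z|\le\rho$ and $c\notin P_0(z)$. Then $e^{-ZT_*}\overline S\subset S$.
\end{lemma}

\begin{IEEEproof}
For bounded $u$ supported in $[0,1]$, apply $v=K_\rho u$ to (\ref{plant}) with $x(0)=0$. We claim that the $C^1$ map $u\mapsto(x(T_*),\xi(v))$ has a surjective derivative at zero. Otherwise, for some $(p,q)\ne0$, the function
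\[
\psi(t)=B^\top e^{-A^\top t}p-D^\top e^{-Z^\top t}q
\]
is orthogonal to all these $v$. This means that
\begin{equation}\label{adj}
\int\psi(t-\theta)^\top d\beta_\rho(\theta)=0
\end{equation}
on $(0,1)$, and by analyticity for all $t$.

The complex span of a nonzero exponential polynomial and its derivatives contains an eigenfunction $e^{-zt}c$ of differentiation. If $\psi\ne0$, then (\ref{adj}) gives $c^\top K_\rho(z)=0$ with $c\ne0$ and $|z|\le\rho$, contrary to (\ref{Krho}). So the two terms of $\psi$ coincide. They are nonzero, because $(A,B)$ is controllable and the rows of $e^{-Zt}D$ are independent. The same remark now gives a mode $(z,c)$ of $\Psi$ with $e^{-zt}c=B^\top e^{-A^\top t}p'$ for some $p'$. Controllability forces $A^\top p'=zp'$, so $c\in P_0(z)$. This contradiction proves the claim.

By the implicit function theorem, the excursions in $\mathcal E_\rho$ that end by the time $T_*$ realize all moments in a neighborhood $O$ of zero. Given $a\in\overline S$, choose $a'\in S$ with $e^{-ZT_*}(a-a')\in O$. Perform the short excursion with this moment. At the time $T_*$, start an excursion with moment $a'$. The total moment is $e^{-ZT_*}a$.
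\end{IEEEproof}

\subsection{Infinitely many unstable zeros}

The following two lemmas show that, under (L), distant zeros create no obstruction.

\begin{lemma}\label{L_tail}
Under (L), there is $\rho\ge\Vert A\Vert$ such that, for all $x_0$ and $\eta\in\mathcal U$, some input in $\eta+\mathcal V_\rho$ steers $x_0$ to zero.
\end{lemma}

\begin{IEEEproof}
First we show that
\begin{equation}\label{eps}
\varepsilon_\rho=\sup_{\omega\neq0}\frac{|1-\Theta_\rho(i\omega)|}{|\omega|}\to0\quad\text{as }\rho\to\infty.
\end{equation}
For $|\omega|\ge\rho/2$ the quotient is at most $4/\rho$. Each factor of $\Theta_\rho$ is unimodular on the imaginary axis and equals $1-4s\re z/((s+z)(s+\bar z))$. For $|\omega|\le\rho/2$ the quotient is therefore at most $16\sum_{|z|>\rho}\re z/|z|^2$, the tail of a convergent series.

The function $(1-\Theta_\rho(s))/s$ is bounded and analytic in $\re s>0$. By causality,
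\begin{equation}\label{smallgain}
\Vert g-\Theta_\rho g\Vert_{2,T}\le\varepsilon_\rho\Vert\dot g\Vert_{2,T}
\end{equation}
for all absolutely continuous $g$ with $g(0)=0$.

Write the input of (\ref{plant}) as $v=\kappa(x)+w$, and put
\[
g(t)=\kappa(x(t))-e^{-t}\kappa(x_0).
\]
Choose $\tau$ such that the flow with $w=0$ at least halves $\Vert x\Vert$ in the time $\tau$. Gronwall's inequality gives
\[
\Vert x(t+\tau)\Vert\le\tfrac12\Vert x(t)\Vert+C\int_t^{t+\tau}\Vert w\Vert,
\]
as well as $\Vert x(t)\Vert\le C\Vert x_0\Vert+C\int_0^t\Vert w\Vert$ for $t\le\tau$. Taking $L^2$ norms and using the Lipschitz conditions, we obtain
\begin{equation}\label{gain}
\Vert x\Vert_{2,T}+\Vert\dot x\Vert_{2,T}+\Vert\dot g\Vert_{2,T}\le C_1\big(\Vert x_0\Vert+\Vert w\Vert_{2,T}\big),
\end{equation}
where $C_1$ depends only on $f$ and $\kappa$. Fix $\rho\ge\Vert A\Vert$ with $C_1\varepsilon_\rho\le1/2$.

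Now close the loop by $v=\eta+\Theta_\rho g$. A global solution exists by contraction in the $L^2$ norm of $e^{-\lambda t}x$ for large $\lambda$: in this norm $\Theta_\rho$ has gain at most one, and integration has gain $1/\lambda$. Along this solution
\[
w=\eta-e^{-t}\kappa(x_0)-(g-\Theta_\rho g).
\]
By (\ref{smallgain}) and (\ref{gain}), $\Vert w\Vert_{2,T}$ is bounded uniformly in $T$. Hence $x,\dot x,g,\dot g\in L^2$ and $x(t)\to0$.

By (\ref{Krho}) and (S), the signal $\Theta_\rho g=e^{-t}*\Theta_\rho(g+\dot g)$ is a uniform limit of signals from $K_\rho\,\mathcal U$. In particular, it tends to zero. For every $\delta>0$, therefore, some signal in $\eta+K_\rho\,\mathcal U$ $\delta$-steers $x_0$. It remains to apply the second part of Lemma \ref{L_finish} to the delay $K_\rho$, which has rank $m$ on the spectrum of $A$.
\end{IEEEproof}

\begin{lemma}\label{L_transfer}
Assume (L) and (\ref{H0}), and take $\rho$ from Lemma \ref{L_tail}. If a mode $(z,c)$ of $\mathcal Z_\rho$ is bounded on $\mathcal E_\rho$, then $c\in P_\infty(z)$.
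\end{lemma}

\begin{IEEEproof}
Let $|c^\top\hat v(z)|\le b$ on $\mathcal E_\rho$. We first prove that
\begin{equation}\label{unif}
|c^\top\hat v(z)|\le b\,e^{T_*\re z}\quad\text{for all }\nu>\rho,\ v\in\mathcal E_\nu.
\end{equation}
Put $\mathcal Y=((\Theta_\rho/\Theta_\nu)L^2)^\perp$ and $\Psi=\mathcal Z_\rho\oplus\mathcal Y$. Accordingly, $\xi=(\xi',\xi'')$, and $Z$ has two diagonal blocks with disjoint spectra. An input in $\mathcal V_\nu$ belongs to $\mathcal V_\rho$ exactly when $\xi''=0$. Let $S=\xi(\mathcal E_\nu)$, and take $\mathcal M$ from Lemma \ref{L_struct}.

No mode $(\zeta,a)$ of $\mathcal Y$ is bounded on $\mathcal E_\nu$. Indeed, $K_\nu(\zeta)$ has rank $m$, so $a^\top\hat\eta(\zeta)$ is unbounded over $\eta\in K_\nu\,\mathcal U$. Lemma \ref{L_tail} provides an excursion in $\eta+\mathcal V_\rho\subset\mathcal V_\nu$, and its transform at $\zeta$ equals $\hat\eta(\zeta)$.

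The space $\mathcal M^\perp$ is $Z^\top$-invariant, and its elements are bounded functionals on $S$. By the previous paragraph, $Z^\top$ has no eigenvalue of the second block on $\mathcal M^\perp$. Hence $\mathcal M$ contains all vectors $(0,\xi'')$. It follows that $(\xi'(v),0)\in\overline S$ for every $v\in\mathcal E_\nu$.

Lemma \ref{L_exact} applies with $\nu$ in place of $\rho$. The modes of $\mathcal Z_\rho$ satisfy its hypothesis by (\ref{H0}) and (\ref{modes}), and those of $\mathcal Y$ do so because $|\zeta|>\Vert A\Vert$. So some excursion in $\mathcal E_\nu$ has the moment $e^{-ZT_*}(\xi'(v),0)$. It belongs to $\mathcal E_\rho$, and the mode $(z,c)$ takes the value $e^{-zT_*}c^\top\hat v(z)$ on it. This proves (\ref{unif}).

Now let $v\in\mathcal E$ be arbitrary, and take $\delta$ from Lemma \ref{L_finish} for the fixed delay $K_\rho$. For small $\varepsilon$, the signal $\varphi_\varepsilon*v$ $\delta$-steers the origin, and its transform at $z$ is within $1/2$ of $\hat v(z)$. By (\ref{eps}) and dominated convergence, $\Theta_\nu v\to v$ in $L^2$ as $\nu\to\infty$. Hence $\varphi_\varepsilon*\Theta_\nu v\to\varphi_\varepsilon*v$ uniformly. By (S), there are $\nu>\rho$ and $w\in K_\nu\,\mathcal U$ such that $w$ $\delta$-steers the origin and $\Vert\hat w(z)-\hat v(z)\Vert\le1$.

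Lemma \ref{L_finish} gives an excursion $w+K_\rho u\in\mathcal E_\nu$ with $\Vert K_\rho u\Vert_\infty\le1$. Applying (\ref{unif}) to it, we find
\[
|c^\top\hat v(z)|\le b\,e^{T_*\re z}+\Vert c\Vert\Big(1+\frac1{\re z}\Big).
\]
The right-hand side does not depend on $v$.
\end{IEEEproof}

\section{Stabilizability analysis}

\subsection{General result}

We can now state and prove the test.

\begin{theorem}\label{T_main}
Let Assumptions \ref{A_plant} and \ref{A_delay} hold, together with (F) or (L). Then (\ref{plant}), (\ref{delay}) is globally stabilizable in the sense of (\ref{stab}) if and only if (\ref{H0}) holds and
\begin{equation}\label{Hinf}
c^\top K(z)\neq0\quad\text{for }\re z>0,\ c\in P_\infty(z)\setminus\{0\}.
\end{equation}
Necessity requires neither (F) nor (L).
\end{theorem}

\begin{IEEEproof}
\emph{Necessity of (\ref{H0}).} Let $A^\top p=zp$, $p\ne0$, $\re z\ge0$, and $p^\top Q(0)=0$. Start from $X(0)=(\varepsilon x_0,0)$, where $p^\top x_0\ne0$. By (\ref{stab}), the last term of (\ref{ydot}) is $o(\varepsilon)e^{-\sigma t}$, uniformly in $t$. Integrating the derivative of $e^{-zt}p^\top y$ over $[0,\infty)$ gives $\varepsilon p^\top x_0=o(\varepsilon)$, which is impossible.

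\emph{Necessity of (\ref{Hinf}).} Let $c\in P_\infty(z)\setminus\{0\}$ and $c^\top K(z)=0$. For any bounded control with initial history $u_0$, Fubini's theorem gives
\[
c^\top\hat v(z)=\int_{-h}^0e^{-z\theta}\Big(\int_{[-h,\theta]}e^{z\tau}c^\top d\beta(\tau)\Big)u_0(\theta)\,d\theta.
\]
The inner integral is right-continuous in $\theta$ and vanishes at $\theta=0$. If it vanished almost everywhere, we would have $c^\top d\beta=0$, contrary to Assumption \ref{A_delay}. So the choice of $u_0$ can make $|c^\top\hat v(z)|$ arbitrarily large, whatever the controller does.

Take $x(0)=0$. If $X(t)\to0$, cut $v$ off at a late time and steer the remaining state to zero by a small input. The transforms at $z$ of these excursions tend to $\hat v(z)$. Hence $|c^\top\hat v(z)|$ has a bound independent of $u_0$, a contradiction.

\emph{Sufficiency.} There is $\rho\ge\Vert A\Vert$ with two properties:
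\begin{enumerate}
\item every state is steered to zero by an input in $\mathcal V_\rho$;
\item every mode $(z,c)$ of $\mathcal Z_\rho$ that is bounded on $\mathcal E_\rho$ has $c\in P_\infty(z)$.
\end{enumerate}
Under (F) this is immediate, since $\mathcal V_\rho=\mathcal U$ for large $\rho$. Under (L) it follows from Lemmas \ref{L_tail} and \ref{L_transfer}.

By property 2, (\ref{modes}), and (\ref{Hinf}), no mode of $\mathcal Z_\rho$ is bounded on $\mathcal E_\rho$. Take $\Psi=\mathcal Z_\rho$ in (\ref{moments}). If the subspace $\mathcal M$ of Lemma \ref{L_struct} were proper, an eigenvector of $Z^\top$ in the complexification of $\mathcal M^\perp$ would give a bounded mode. Thus $\overline S=R^N$. Lemma \ref{L_exact} applies by (\ref{H0}) and (\ref{modes}), and it gives $S=R^N$.

Fix $x_0$. Apply zero input for the time $d$ and then use property 1. This gives $v^0\in\mathcal V_\rho$ that vanishes on $[0,d)$, steers $x_0$ to zero, and ends by some time $T$. Choose $v^1\in\mathcal E_\rho$ with $\xi(v^1)=-e^{ZT}\xi(v^0)$. Then
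\[
v(t)=v^0(t)+v^1(t-T)
\]
steers $x_0$ to zero and has $\xi(v)=0$. By Lemma \ref{L_range}, $v\in\overline{KL^2}$.

Take $\delta$ from Lemma \ref{L_finish} for the delay $K$. For small $\varepsilon$, the signal $\varphi_\varepsilon*v$ $\delta$-steers $x_0$. By (S), so does $Ku^0$ for some $u^0\in\mathcal U$. Adding to $u^0$ the control from Lemma \ref{L_finish} gives $X(t)\to0$ from $(x_0,0)$. Lemma \ref{L_feedback} completes the proof.
\end{IEEEproof}

\textit{Remark:} By Theorem \ref{T_count}, the test involves the values of $K$ at no more than $2n$ points, all determined by the delay-free plant. Condition (\ref{Hinf}) does not follow from (\ref{H0}). Consider
\begin{gather*}
\ddot x-2\dot x+3\tanh\dot x+(1+\pi^2)x=v,\\
v(t)=u(t)+e\,u(t-1).
\end{gather*}
Both assumptions and (L) hold, and the linearization is Hurwitz. By Proposition \ref{P_lin}, however, the zeros $1\pm i\pi$ of $K$ are large-signal poles. No controller stabilizes this system globally.

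\subsection{Special case: a probability distribution of delays}

Let $d\beta=I\,d\mu$, where $\mu$ is a probability measure on $[-h,0]$. Call $\mu$ \emph{admissible} if (\ref{plant}), (\ref{delay}) is globally stabilizable. Let $\Sigma$ consist of the points with $\im z>0$ that are either large-signal poles or eigenvalues of $A$ with $\re z\ge0$.

\begin{corollary}\label{corol}
Under Assumption \ref{A_plant} and (L), the set $\Sigma$ has at most $n$ points, and $\mu$ is admissible if and only if
\begin{equation}\label{mu}
\int_{-h}^0e^{z\theta}\,d\mu(\theta)\ne0\quad\text{for all }z\in\Sigma.
\end{equation}
Consequently:
\begin{enumerate}
\item For each $h$, the admissible distributions form an open dense set with respect to the $L^2$ distance between distribution functions.
\item If $\Sigma$ is empty, in particular if $n=1$, every $\mu$ is admissible.
\item Otherwise, let $\omega=\max_{z\in\Sigma}\im z$. Every $\mu$ whose support has diameter less than $\pi/\omega$ is admissible, however long the delays are. Some $\mu$ whose support has diameter $\pi/\omega$ is not.
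\end{enumerate}
\end{corollary}

\begin{IEEEproof}
By conjugate symmetry and Theorem \ref{T_count}, each kind of point contributes at most $n/2$ elements to $\Sigma$. The integral in (\ref{mu}) is positive for real $z$, so Theorem \ref{T_main} gives the criterion and claim 2.

Integration by parts shows that the integral is continuous in the stated distance, which gives openness. The measure $(1-\varepsilon)\mu+\varepsilon\delta_0$ satisfies (\ref{mu}) for all but finitely many $\varepsilon\in(0,1)$, which gives density.

If the diameter is less than $\pi/\omega$, the values of $e^{z\theta}$ on the support lie in an open half-plane bounded by a line through zero. Hence (\ref{mu}) holds. For $z\in\Sigma$ with $\im z=\omega$, two atoms at $0$ and $-\pi/\omega$ with weights in the ratio $1:e^{\pi\re z/\omega}$ violate (\ref{mu}).
\end{IEEEproof}

For example, the pendulum $\ddot x=\sin x+v$ is treated in \cite{pono2} for $v(t)=u(t)+u(t-h)$ with $h\le\pi/2$. Its linearization has real eigenvalues, and by Proposition \ref{P_lin} it has no large-signal poles. Thus every distribution of delays on any bounded interval is admissible for it.

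\subsection{Role of the hypotheses}

Write $G(x)=\sqrt{1+x^2}-1$, so that $|x|-1\le G(x)\le|x|$.

Assumption \ref{A_delay} cannot be dropped. Take $\dot x=2G(x)+v$ and $v(t)=u(t)-e\,u(t-1)$. Assumption \ref{A_plant}, (L), and (\ref{H0}) hold, and the only real zero of $K$ is $1$. Along bounded solutions,
\[
\hat v(1)=-x(0)+\int_0^\infty e^{-t}\big(x-2G(x)\big)\,dt\le2-x(0).
\]
The integral is unbounded below on excursions, so $1$ is not a large-signal pole. By Theorem \ref{T_count} there are no nonreal ones, so (\ref{Hinf}) holds. Yet a bounded control with zero history gives $\hat v(1)=0$, which forces $x(0)\le2$.

The alternative between (F) and (L) cannot be dropped either, even for two discrete delays.

\begin{proposition}\label{P_counter}
There is a smooth plant with $n=2$ and $m=1$ that satisfies Assumption \ref{A_plant}, has no large-signal poles, and has real eigenvalues of $A$, but is not globally stabilizable through $v(t)=\frac16u(t)+\frac56u(t-1)$.
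\end{proposition}

\begin{IEEEproof}
Let $V_j=2^{4^j}$ for $j\ge1$. Choose smooth functions $a,b:R\to[0,1]$ as follows. The function $a$ equals one on $[-\frac12,\frac12]$ and vanishes outside $(-1,1)$. The function $b$ equals one at the points $\frac32V_j$ and vanishes outside $\bigcup_j[V_j,2V_j]$. Consider
\begin{align*}
\dot x_1&=x_1\ln5+\tanh v+G(v)\big(15-16\,a(x_2)b(v)\big),\\
\dot x_2&=-x_2+\tanh v+(1+v^2)^{1/4}-1.
\end{align*}
The right-hand side has linear growth, $A=\operatorname{diag}(\ln5,-1)$, and $B=(1,1)^\top$.

Zero input makes $x_2$ tend to zero. When $|x_2|<\frac12$, a rectangular pulse of height $\frac32V_j$ and integral $\lambda>0$ changes the state by $(-\lambda,0)+o(1)$ as $j\to\infty$. A pulse of height $-V_j$ and integral $-\lambda$ changes it by $(15\lambda,0)+o(1)$. Together with local controllability, this verifies Assumption \ref{A_plant}. Pulses with integrals $15\lambda$ and $-\lambda$, followed by a small correction, form an excursion with $\hat v(z)=14\lambda+o(1)$. So there are no large-signal poles.

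Now let $u$ be bounded with zero history, and suppose that $x$ is bounded. Telescoping gives
\begin{equation}\label{tele}
\sum_{k\ge0}(-5)^{-k}v(t+k)=0,\qquad t\in[0,1).
\end{equation}
For $j\ge1$, let $E_j$ be the set of times where $|x_2|<1$ and $v\in[V_j,2V_j]$. Let $E_0$ contain all other times. Where $|x_2|<1$, we have $(1+v^2)^{1/4}\le\dot x_2+3$. The integral of $\dot x_2$ over that part of any interval is at most $2$. Hence, for $j\ge1$, the set $E_j$ meets each unit interval in a set of measure at most $5V_j^{-1/2}$.

For $t\in[0,1)$ and $j\ge0$, put
\[
m_j(t)=\sum_{k:\ t+k\in E_j}5^{-k}|v(t+k)|.
\]
For $j\ge1$ we have $m_j\le\frac52V_j$, and the first term of the sum is at least twice the total of the others. The corresponding part of (\ref{tele}) therefore has modulus at least $m_j/3$. Thus
\begin{equation}\label{mj}
m_j\le3\sum_{i\ge0,\ i\ne j}m_i,\qquad j\ge1.
\end{equation}

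Let $J(t)$ be the largest $j\ge1$ with $m_j(t)>2^{-j}$, and let $J(t)=1$ if there is none. It is finite because $v$ is bounded. Put $W=\sum_{j\ge1,\,j\ne J}m_j$. Then $W\le1$ where $J=1$, and $W\le1+3V_{J-1}$ elsewhere. The inequality $m_j(t)>2^{-j}$ requires $t+k\in E_j$ for some $k<4^j$. For $j\ge2$, the set where $J=j$ thus has measure at most $5\cdot4^jV_{j-1}^{-2}$, and
\[
\int_0^1W\,dt\le1+15\sum_{j\ge2}\frac{4^j}{V_{j-1}}<17.
\]
Applying (\ref{mj}) with $j=J$ gives $\sum_{j\ge1}m_j\le3m_0+4W$.

Finally, $\dot x_1-x_1\ln5$ is at least $15|v|-16$ on $E_0$ and at least $-|v|-1$ elsewhere. Integrating with the weight $5^{-t}$, we get
\[
-x_1(0)\ge\int_0^1\Big(3m_0-\sum_{j\ge1}m_j\Big)dt-16\ge-84.
\]
Hence no bounded control with zero history keeps $x$ bounded when $x_1(0)>84$.
\end{IEEEproof}

\section{Conclusions}

A forward complete, null controllable plant of order $n$ with controllable linearization has at most $n$ large-signal poles. Together with the poles of the linearization, they decide which distributed input delays can be compensated globally. This holds for delays of full row rank on the positive real axis, under either (F) or (L), and it can fail when one of these two hypotheses is removed. Under (L), global stabilizability is a generic property of the delay distribution and persists under small changes of it.

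The controller constructed here switches between open-loop maneuvers and the linear predictor feedback, and we have not estimated its overshoot. Natural next questions are how to compute large-signal poles beyond the class of Proposition \ref{P_lin}, and what replaces the test when the delay has positive real zeros.

\begin{thebibliography}{99}

\bibitem{mani} A. Manitius and A. W. Olbrot, ``Finite spectrum assignment problem for systems with delays,'' \emph{IEEE Trans. Autom. Control}, vol.~24, no.~4, 1979.

\bibitem{arts} Z. Artstein, ``Linear systems with delayed controls: a reduction,'' \emph{IEEE Trans. Autom. Control}, vol.~27, no.~4, 1982.

\bibitem{beki2011} N. Bekiaris-Liberis and M. Krstic, ``Lyapunov stability of linear predictor feedback for distributed input delays,'' \emph{IEEE Trans. Autom. Control}, vol.~56, no.~3, 2011.

\bibitem{pono1} A. Ponomarev, ``Reduction-based robustness analysis of linear predictor feedback for distributed input delays,'' arXiv:1505.02402, 2015.

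\bibitem{krst} M. Krstic, ``Input delay compensation for forward complete and strict-feedforward nonlinear systems,'' \emph{IEEE Trans. Autom. Control}, vol.~55, no.~2, 2010.

\bibitem{kara} I. Karafyllis, ``Stabilization by means of approximate predictors for systems with delayed input,'' arXiv:0910.3757, 2009.

\bibitem{beki2015} N. Bekiaris-Liberis and M. Krstic, ``Predictor-feedback stabilization of multi-input nonlinear systems,'' arXiv:1508.05756, 2015.

\bibitem{maze} F. Mazenc, S.-I. Niculescu, and M. Bekaik, ``Stabilization of time-varying nonlinear systems with distributed input delay by feedback of plant's state,'' \emph{IEEE Trans. Autom. Control}, vol.~58, no.~1, 2013.

\bibitem{pono2} A. Ponomarev, ``Nonlinear predictor feedback for input-affine systems with distributed input delays,'' arXiv:1601.00098, 2016.

\bibitem{beki2016} N. Bekiaris-Liberis and M. Krstic, ``Stability of predictor-based feedback for nonlinear systems with distributed input delay,'' \emph{Automatica}, vol.~70, 2016.

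\bibitem{hoff} K. Hoffman, \emph{Banach Spaces of Analytic Functions}. Prentice-Hall, 1962.

\bibitem{jurd} V. Jurdjevic and I. Kupka, ``Control systems on semi-simple Lie groups and their homogeneous spaces,'' \emph{Ann. Inst. Fourier}, vol.~31, no.~4, 1981.

\bibitem{bram} R. F. Brammer, ``Controllability in linear autonomous systems with positive controllers,'' \emph{SIAM J. Control}, vol.~10, no.~2, 1972.

\bibitem{anco} F. Ancona and A. Bressan, ``Patchy vector fields and asymptotic stabilization,'' \emph{ESAIM Control Optim. Calc. Var.}, vol.~4, 1999.

\bibitem{luke} D. L. Lukes, ``Global controllability of nonlinear systems,'' \emph{SIAM J. Control}, vol.~10, no.~1, 1972.

\bibitem{lin} Y. Lin, E. D. Sontag, and Y. Wang, ``A smooth converse Lyapunov theorem for robust stability,'' \emph{SIAM J. Control Optim.}, vol.~34, no.~1, 1996.

\end{thebibliography}

\end{document}
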